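\documentclass[10pt,journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\ZK}{\mathbb{Z}_K}

\begin{document}
\title{A Short Achievability Proof for Cyclic Wrap-Around Multi-Access Coded Caching with Private Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the caching network with $N$ files in which each of $K$ users reads $L$ cyclically consecutive access caches of size $M_a$ and owns a private cache of size $M_p$. Let $\gamma_a=KM_a/N\ge1$ and $\gamma_p=KM_p/N$ be integers with $\gamma_aL+\gamma_p\le K$. For $\gamma_p<\gamma_aL$, Singh, Mahesh and Rajan obtained an achievable rate from three kinds of transmissions and a case-by-case enumeration of sets of users. We prove their theorem, with the same placement and subpacketization, from one transmission rule, one double count and a comparison of binomial coefficients. The rule is the zero-padded XOR of Maddah-Ali and Niesen. The resulting rate is never larger than theirs, and is strictly smaller when $2\le\gamma_p<\gamma_aL$ and $\gamma_aL+\gamma_p\le K-3$. The same count gives the exact rate of this delivery for $\gamma_p\ge\gamma_aL$ as well.
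\end{abstract}

\section{Introduction}
In \textit{coded caching} \cite{MAN}, a server fills caches before the demands are known, so that a coded broadcast can later serve several users at once. Hachem, Karamchandani and Diggavi \cite{HKD} introduced a multi-access version in which the caches lie on a cycle and each user reads $L$ consecutive ones. Private caches have been combined with shared caches in \cite{PNR}, and with combinatorial multi-access networks in \cite{CMAP}. Singh, Mahesh and Rajan \cite{SMR} added them to the cyclic network, and named the result the Cyclic Wrap-Around Multi-Access plus Private (CW-MAP) setting.

The main result of \cite{SMR} is its Theorem 2, an achievable rate for this setting. The proof groups the missing pieces of the demanded files by a set $I$ of users, consisting of the user who wants a piece and the users who have it. One of three transmission rules is chosen according to how cyclic intervals sit inside $I$. The rate is then found by counting the sets that contain an interval and two special families among them. These counts depend on whether $\gamma_p=\gamma_aL-1$, and they require several corrections for sets counted more than once. We know of no other proof of the theorem. An enumeration of subsets containing a cyclic interval also underlies the rate in \cite[Theorem 3]{VR}.

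Our proof avoids this enumeration. We use the zero-padded XOR of \cite{MUD} for every set $I$. Its length is the number of intervals of length $\gamma_aL$ inside $I$, minus the least number of those intervals through any one user of $I$. Thus a set containing several intervals \emph{should} be counted once for each of them, and the first term sums to $K$ times a single binomial coefficient. The second term is a saving, so it is enough to exhibit a few sets on which it is positive.

The ingredients of the scheme are known. The placement and the grouping by $I$ come from \cite{SMR}, which takes the placement in the access caches from \cite{WCW}. The transmission rule comes from \cite{MUD}. What we add is the observation that this rule can replace all three rules of \cite{SMR}, together with its analysis. We do not claim the best rate for the network. In particular, lower rates are known in general when $M_p=0$; see \cite{WWCC}.

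\subsection{Our Contributions}
For integers $\gamma_a\ge1$ and $\gamma_p\ge0$ with $\gamma_aL+\gamma_p\le K$, we obtain the following.
\begin{itemize}
\item We give a self-contained proof of \cite[Theorem 2]{SMR} on its whole range $\gamma_p<\gamma_aL$, with no classification of the sets $I$.
\item The proof yields a strictly smaller rate when $2\le\gamma_p<\gamma_aL$ and $\gamma_aL+\gamma_p\le K-3$.
\item We find the exact rate of the delivery used here. This includes the regime $\gamma_p\ge\gamma_aL$, for which \cite{SMR} leaves the general rate of its own delivery open.
\end{itemize}

\textit{Organization of the paper}: Section \ref{sec:model} fixes the model and Section \ref{sec:main} states the results. Section \ref{sec:scheme} contains the whole proof of the theorem of \cite{SMR}. Section \ref{sec:exact} derives the exact rate, Section \ref{sec:num} gives numerical values, and Section \ref{sec:conc} concludes.

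\textit{Notation}: Users, access caches and subfiles are indexed by $\ZK=\{1,\dots,K\}$, with addition modulo $K$. An \textit{interval} is a set of cyclically consecutive elements. A \textit{run} of a proper subset of $\ZK$ is a maximal interval contained in it. We write $\oplus$ for bit-wise XOR and $x^+$ for $\max(x,0)$. As in \cite{SMR}, $\binom nk=0$ unless $0\le k\le n$.

\section{System Model and Preliminaries}
\label{sec:model}
\subsection{System Model}
In the $(K,L,M_a,M_p,N)$-CW-MAP system, a server holds files $W_1,\dots,W_N$ of $B$ bits each and broadcasts without error to $K\le N$ users. There are $K$ access caches, each holding $M_a$ files. User $u$ reads the access caches $u,u+1,\dots,u+L-1$ and a private cache holding $M_p$ files.
\begin{enumerate}
\item \textit{Placement phase}: The caches are filled independently of the demands. The placement is \textit{uncoded} if they store plain pieces of files. The \textit{subpacketization} is the number of equal pieces, called \textit{mini-subfiles}, into which the scheme cuts a file.
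\item \textit{Delivery phase}: Each user $u$ asks for a file $W_{d_u}$. The server sends a broadcast from which every user, knowing the demands and the caches it reads, must recover its file.
\end{enumerate}
\begin{defn}
A worst-case rate $R$ is \textit{achievable} if, for a suitable file size $B$, some scheme serves every demand vector with at most $RB$ broadcast bits. (A shorter broadcast can be padded to exactly this length.)
\end{defn}

Throughout, $\gamma_a=KM_a/N\ge1$ and $\gamma_p=KM_p/N\ge0$ are integers, and we abbreviate
\begin{equation*}
a=\gamma_aL,\qquad p=\gamma_p,\qquad m=K-a,\qquad \delta=K-2a-1,\qquad F=K\binom mp .
\end{equation*}
We put $\epsilon=1$ if $p=a-1$, and $\epsilon=0$ otherwise. We always assume $a+p\le K$. This says only that $F\ne0$, which is needed for the rate in \cite{SMR} to be defined. It includes all the integer points with $M_aL+M_p<N$ to which their theorem applies.

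\subsection{MAN Delivery with Zero Padding}
Let $I$ be a set of users, and suppose that each $u\in I$ wants a string $V_u$ which all other users of $I$ know. The server pads the strings with zeros to the length of the longest and sends $\bigoplus_{u\in I}V_u$. Each user of $I$ cancels the other strings and is left with its own. This is the Maddah-Ali--Niesen (MAN) rule in the form given in \cite[Algorithm 1 and Remark 1]{MUD}.

\section{Main Results}
\label{sec:main}
Theorem \ref{thm:smr} is the result of \cite{SMR}. We deduce it from the stronger Theorem \ref{thm:new} through Lemma \ref{lem:cmp}, which only compares two formulas. Theorem \ref{thm:exact} is an addition and is not used in this deduction.

\subsection{Achievable Rate}
\begin{thm}[{\cite[Theorem 2]{SMR}}]
\label{thm:smr}
Let $\gamma_a,\gamma_p$ be integers with $0\le p<a$ and $a+p\le K$. The worst-case rate $\Phi/F$ is achievable with uncoded placement and subpacketization $F$, where
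\begin{align}
\Phi&=(p+1)\left[\binom{m}{p+1}+(K-1)\binom{m-1}{p+1}-\sum_{j=1}^{a-1}\binom{m-1-j}{p+1-j}\right]-pK\binom{m-2}{p+1}-\epsilon\eta,\label{eq:phi}\\
\eta&=(p+1)\left[\left(\frac{(\delta+1)(\delta+2)}{2}\right)^{+}+\bigl((a-1)\delta\bigr)^+\right]-pK\delta^++p\left[(a+1)\delta+\frac{\delta(\delta-1)}{2}\right].\label{eq:eta}
\end{align}
\end{thm}
\begin{IEEEproof}
Combine Theorem \ref{thm:new} and Lemma \ref{lem:cmp} below.
\end{IEEEproof}
The expression $\Phi/F$ is equation (1) of \cite{SMR} in our abbreviations, with the summation index $i$ replaced by $j=a-i$.

\begin{thm}
\label{thm:new}
Let $\gamma_a\ge1$ and $\gamma_p\ge0$ be integers with $a+p\le K$. The worst-case rate $\Psi/F$ is achievable with uncoded placement and subpacketization $F$, where
\begin{equation}
\label{eq:psi}
\Psi=\begin{cases}
K\binom{m}{p+1}-K-\epsilon K\delta/2 & \text{if } a+p\le K-2,\\
p+1 & \text{if } a+p=K-1,\\
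0 & \text{if } a+p=K.
\end{cases}
\end{equation}
\end{thm}
\begin{IEEEproof}
See Sections \ref{ssec:scheme} and \ref{ssec:rate}.
\end{IEEEproof}

\begin{lem}
\label{lem:cmp}
Under the hypotheses of Theorem \ref{thm:smr}, $\Psi\le\Phi$. The inequality is strict if, in addition, $p\ge2$ and $a+p\le K-3$.
\end{lem}
\begin{IEEEproof}
See Section \ref{ssec:cmp}.
\end{IEEEproof}

\subsection{Exact Rate}
\begin{thm}
\label{thm:exact}
Let $\gamma_a\ge1$ and $\gamma_p\ge0$ be integers. The scheme of Section \ref{ssec:scheme} has rate $0$ if $a+p=K$ and rate $1/K$ if $a+p=K-1$. If $a+p\le K-2$, its rate is
\begin{equation}
\label{eq:exact}
\frac{m-p}{p+1}-\binom mp^{-1}\sum_{r=1}^{\lfloor (a+p+1)/a\rfloor}\frac1r\binom{m-p-2}{r-1}\binom{a+p-r(a-1)}{r-1}.
\end{equation}
\end{thm}
\begin{IEEEproof}
See Section \ref{sec:exact}.
\end{IEEEproof}

\section{Achievability Scheme}
\label{sec:scheme}
We first illustrate the count on the system of \cite[Example 2]{SMR}. The general proof does not depend on the example.

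\subsection{Motivating Example}
\begin{example}
Take the $(7,2,1,1,7)$-CW-MAP system, so that $a=2$, $p=1$ and $F=35$. Call the seven pairs $12,23,\dots,71$ \textit{arcs}. A mini-subfile $W_{n,S,t}$ is known to the two users of an arc $S$ through an access cache, and to one more user $t\notin S$ through its private cache.

For each set $I$ of four users, a user $u\in I$ wants one mini-subfile for every arc in $I\setminus\{u\}$, and the other three users know these mini-subfiles. The set $I=\{1,2,3,4\}$ contains three arcs. Every user lies in at least one of them, so nobody wants more than two mini-subfiles, and the server sends
\begin{equation*}
W_{d_1,23,4}\oplus W_{d_2,34,1}\oplus W_{d_3,12,4}\oplus W_{d_4,12,3}
\qquad\text{and}\qquad
W_{d_1,34,2}\oplus W_{d_4,23,1}.
\end{equation*}
Likewise, any $I$ costs one transmission per arc that it contains, less one if these arcs cover it. There are $7\binom52=70$ pairs of an arc and a set $I$ containing it. The covered sets are the seven rotations of $\{1,2,3,4\}$ and the seven rotations of $\{1,2,4,5\}$. The total is $70-7-7=56$, which is the number of transmissions listed in \cite{SMR}.
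\end{example}

\subsection{Placement and Delivery}
\label{ssec:scheme}
\textit{Placement Phase} (as in \cite{SMR}): Cut each file $W_n$ into $K$ equal subfiles $W_{n,i}$, $i\in\ZK$. Access cache $k$ stores $W_{n,k+jL}$ for all $n$ and $0\le j<\gamma_a$, which amounts to $N\gamma_a/K=M_a$ files. User $u$ then reads the subfiles with indices $u,\dots,u+a-1$. Hence $W_{n,i}$ is read by exactly the users of the \textit{arc}
\begin{equation*}
S_i=\{i-a+1,\dots,i\}.
\end{equation*}
Cut $W_{n,i}$ into $\binom mp$ equal mini-subfiles $W_{n,i,T}$, one for each $p$-subset $T$ of $\ZK\setminus S_i$, and store $W_{n,i,T}$ in the private caches of the users in $T$. The private caches together hold $pN$ files, so by cyclic symmetry each holds $pN/K=M_p$. The subpacketization is $F$, and $W_{n,i,T}$ is known to exactly the users in $S_i\cup T$.

\textit{Delivery Phase}: From now on, $I$ ranges over all $(a+p+1)$-subsets of $\ZK$. For $u\in I$, let $V_{u,I}$ be the concatenation, in increasing order of $i$, of the mini-subfiles $W_{d_u,i,T}$ with $S_i\cup T=I\setminus\{u\}$. This string may be empty. For each $I$, the server sends the zero-padded sum
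\begin{equation}
\label{eq:xor}
X_I=\bigoplus_{u\in I}V_{u,I}.
\end{equation}

\textit{Decodability}: If user $u$ lacks $W_{d_u,i,T}$, then this mini-subfile occurs in $V_{u,I}$ for $I=S_i\cup T\cup\{u\}$. Every other term $V_{v,I}$ of $X_I$ is known to the users in $I\setminus\{v\}$, and hence to $u$. So $u$ recovers $V_{u,I}$.

\subsection{Rate of the Scheme: Proof of Theorem \ref{thm:new}}
\label{ssec:rate}
We measure lengths in mini-subfiles. Let $c(I)$ be the number of arcs contained in $I$, let $c_u(I)$ be the number of these that contain $u$, and put $\mu(I)=\min_{u\in I}c_u(I)$. The string $V_{u,I}$ has one mini-subfile for each arc in $I\setminus\{u\}$, so its length is $c(I)-c_u(I)$. Hence $X_I$ has length $c(I)-\mu(I)$. Each of the $K$ arcs lies in $\binom m{p+1}$ sets $I$, so for every demand vector the broadcast has length
\begin{equation}
\label{eq:count}
\ell=K\binom{m}{p+1}-\sum_I\mu(I).
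\end{equation}

If $a+p=K$, there is no set $I$, and $\ell=0$. If $a+p=K-1$, the only set is $I=\ZK$, with $\mu(I)=a$, and $\ell=K-a=p+1$.

Let $a+p\le K-2$. Every set $I$ that is a union of arcs has $\mu(I)\ge1$. The $K$ intervals of length $a+p+1$ are such sets. If $p=a-1$, so are the sets $S_i\cup S_{i+a+g}$ with $i\in\ZK$ and $1\le g\le\delta$, which consist of two arcs separated by nonempty gaps of lengths $g$ and $\delta+1-g$. Each of these arises from exactly two pairs $(i,g)$, so there are $K\delta/2$ of them. Thus $\sum_I\mu(I)\ge K+\epsilon K\delta/2$, and \eqref{eq:count} gives $\ell\le\Psi$. \hfill$\blacksquare$

\subsection{Comparison of the Two Formulas: Proof of Lemma \ref{lem:cmp}}
\label{ssec:cmp}
Write $b_j=\binom{m-1-j}{p+1-j}$. Since $K=2a+1+\delta$, expanding gives
\begin{equation}
\label{eq:quad}
\frac{(\delta+1)(\delta+2)}{2}+(a-1)\delta=\frac{K\delta}{2}+1,
\qquad
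(a+1)\delta+\frac{\delta(\delta-1)}{2}=\frac{K\delta}{2}.
\end{equation}
Note also that $\delta=m-p-2$ when $\epsilon=1$.

Suppose that $a+p\le K-2$, that is, $m\ge p+2$. For $1\le j\le p+1$ we have $b_j=\binom{m-1-j}{m-p-2}$, and $b_j=0$ for larger $j$. Hence, summing by Pascal's rule,
\begin{equation}
\label{eq:b}
\binom{m-2}{p}=b_1\ge b_2\ge\dots\ge b_{p+1}=1,
\qquad
\sum_{j=1}^{p+1}b_j=\binom{m-1}{p}=\binom m{p+1}-\binom{m-1}{p+1}.
\end{equation}
As $p<a$, the sum in \eqref{eq:phi} contains all of $b_1,\dots,b_{p+1}$, except that it omits $b_{p+1}=1$ when $\epsilon=1$. So the square bracket in \eqref{eq:phi} equals $K\binom{m-1}{p+1}+\epsilon$. When $\epsilon=1$ we have $\delta\ge0$, and \eqref{eq:quad} gives $\eta=K\delta/2+p+1$. Using $\binom{m-1}{p+1}-\binom{m-2}{p+1}=b_1$ in \eqref{eq:phi}, and \eqref{eq:b} in \eqref{eq:psi}, we get
\begin{equation*}
\Phi=K\left[\binom{m-1}{p+1}+p\,b_1-\frac{\epsilon\delta}{2}\right],
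\qquad
\Psi=K\left[\binom{m-1}{p+1}+\sum_{j=1}^{p}b_j-\frac{\epsilon\delta}{2}\right].
\end{equation*}
Therefore $\Phi-\Psi=K\sum_{j=1}^p(b_1-b_j)\ge0$. If $p\ge2$ and $m\ge p+3$, the term $b_1-b_2=\binom{m-3}{p}$ is positive.

In the two remaining cases, $m\in\{p,p+1\}$ and $\Psi=(p+1)\binom m{p+1}$. Every binomial coefficient in \eqref{eq:phi} after the first vanishes, so $\Phi=\Psi-\epsilon\eta$. If $\epsilon=1$, then $\delta\in\{-2,-1\}$, the three positive parts in \eqref{eq:eta} vanish, and \eqref{eq:quad} gives $\eta=pK\delta/2\le0$. So again $\Psi\le\Phi$. \hfill$\blacksquare$

This completes the proof of Theorem \ref{thm:smr}.

\section{Exact Rate of the Scheme}
\label{sec:exact}
We prove Theorem \ref{thm:exact} by evaluating the sum in \eqref{eq:count}. Counting subsets of a cycle by their runs is a classical device; see, for instance, \cite{AM}.

\begin{IEEEproof}
For $a+p=K$ we found $\ell=0$. For $a+p=K-1$ we found $\ell=p+1$, while $F=K(p+1)$.

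Let $a+p\le K-2$, so that each $I$ is a proper subset of $\ZK$. The first element of a run of $I$ lies in at most one arc contained in $I$. Hence $\mu(I)=1$ if every run has length at least $a$, and $\mu(I)=0$ otherwise.

Consider the sets with $\mu(I)=1$ and exactly $r$ runs, where necessarily $ra\le a+p+1$. Such a set, with one run marked, is determined by three independent choices:
\begin{itemize}
\item the first element of the marked run, in $K$ ways;
\item the successive run lengths, which are at least $a$ and sum to $a+p+1$, in $\binom{a+p-r(a-1)}{r-1}$ ways;
\item the successive gap lengths, which are positive and sum to $m-p-1$, in $\binom{m-p-2}{r-1}$ ways.
\end{itemize}
Dividing the product by $r$ removes the mark, and summing over $r$ gives $\sum_I\mu(I)$. Substituting in \eqref{eq:count} and dividing by $F$ gives \eqref{eq:exact}.
\end{IEEEproof}

\begin{remark}
For $p<a$, the sum in \eqref{eq:exact} is $1+\epsilon\delta/2$, so the scheme has rate exactly $\Psi/F$. The leading term $(m-p)/(p+1)$ is the rate obtained by applying the scheme of \cite{MAN} to each subfile separately, among the $m$ users who cannot read it from an access cache.
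\end{remark}

\section{Numerical Comparison}
\label{sec:num}
Table \ref{tab:rates} evaluates both rates for one of the systems plotted in \cite{SMR}. Here $a=18$, $m=12$ and $p=M_p$. The two schemes have identical cache contents, so the difference is due to the delivery alone. At $M_p=6$ and $M_p=7$, the rule \eqref{eq:xor} more than halves the rate.

\begin{table}[h]
\centering
\caption{Rates for the $(30,3,6,M_p,30)$-CW-MAP system, to three decimals.}
\label{tab:rates}
\begin{tabular}{|c|ccccccccccc|}
\hline
$M_p$ & 1&2&3&4&5&6&7&8&9&10&11\\
\hline
$\Phi/F$ (Theorem \ref{thm:smr}) &5.417&3.864&3.136&2.630&2.174&1.721&1.269&0.838&0.459&0.167&0.033\\
$\Psi/F$ (Theorem \ref{thm:new}) &5.417&3.318&2.245&1.598&1.165&0.856&0.624&0.442&0.295&0.167&0.033\\
\hline
\end{tabular}
\end{table}

\section{Conclusions and Directions for Future Works}
\label{sec:conc}
The achievability theorem of \cite{SMR} follows from the single rule \eqref{eq:xor} and the double count \eqref{eq:count}. Its hypothesis $\gamma_p<\gamma_aL$ is needed only to compare the resulting rate with the formula stated there. We leave two questions unanswered.
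\begin{enumerate}
\item The rule \eqref{eq:xor} never combines mini-subfiles that belong to different sets $I$. What is the least rate for this placement when such combinations are allowed?
\item Can the delivery of \cite{WWCC}, designed for cyclically $L$-separated placement without private caches, be extended to the CW-MAP setting?
\end{enumerate}

\begin{thebibliography}{10}
\bibitem{MAN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, 2014. arXiv:1209.5807.
\bibitem{HKD} J. Hachem, N. Karamchandani, and S. N. Diggavi, ``Coded caching for multi-level popularity and access,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 5, 2017.
\bibitem{PNR} E. Peter, K. K. K. Namboodiri, and B. S. Rajan, ``Coded caching with shared caches and private caches,'' arXiv:2209.00299, 2022.
\bibitem{CMAP} D. P. Singh, A. A. Mahesh, and B. S. Rajan, ``Combinatorial multi-access coded caching with private caches,'' arXiv:2407.00677, 2024.
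\bibitem{SMR} D. P. Singh, A. A. Mahesh, and B. S. Rajan, ``Cyclic wrap-around multi-access coded caching with private caches,'' arXiv:2408.13165, 2024.
\bibitem{VR} K. Vaidya and B. S. Rajan, ``Multi-access cache-aided multi-user private information retrieval,'' arXiv:2201.11481, 2022.
\bibitem{MUD} M. A. Maddah-Ali and U. Niesen, ``Decentralized coded caching attains order-optimal memory-rate tradeoff,'' \emph{IEEE/ACM Trans. Netw.}, vol. 23, no. 4, 2015. arXiv:1301.5848.
\bibitem{WCW} J. Wang, M. Cheng, and Y. Wu, ``Multi-access coded caching with optimal rate and linear subpacketization under PDA and consecutive cyclic placement,'' arXiv:2209.02987, 2022.
\bibitem{WWCC} K. Wan, H. Wei, M. Cheng, and G. Caire, ``The exact optimal delivery scheme for the cyclically $L$-separated placement in multi-access coded caching,'' arXiv:2611.21006, 2026.
\bibitem{AM} M. Abramson and W. Moser, ``A note on combinations,'' \emph{Canad. Math. Bull.}, vol. 9, 1966.
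\end{thebibliography}
\end{document}
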